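\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\RID}{R_{\mathrm{ID}}}
\newcommand{\RT}{R_{\mathrm T}}
\newcommand{\sM}{\mathsf M}

\begin{document}

\title{Joint Identification, Transmission, and Sensing with Noiseless Feedback When the Identities Depend on the State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the usual model of joint identification and sensing, the identities are fixed before the state is drawn, and the randomness of the state counts toward the identification rate. We ask what remains when the identities depend on the state being sensed. We treat finite memoryless channels with i.i.d.\ states, positive capacity, noiseless feedback, randomized encoding, vanishing errors, and a uniform transmission message independent of the state. First, one code must serve every rule that selects the sent and the queried identity from $nr$ bits describing the $n$ states. We determine the capacity-distortion region for every $r\ge0$. The identification rate is the output entropy minus an information bottleneck function, and for $r>0$ the averaged channel no longer determines the rates in general. For the binary additive channel we obtain a closed form. Second, we determine the region when the sent identity is fixed and the query is an arbitrary function of the transmission message and the state estimate. There the minimum-distortion estimator can be strictly suboptimal.
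\end{abstract}

\section{Introduction}

An identification receiver has one identity in mind and asks only whether it is the one that was sent. Ahlswede and Dueck showed that $n$ channel uses can serve $2^{2^{nR}}$ identities~\cite{ad1}. With noiseless feedback and randomized encoding, the largest $R$ over a channel of positive capacity is the maximal output entropy, because the whole output sequence can serve as the key of a hash function~\cite{ad2}. A transmission message was added by Han and Verd\'u~\cite{hv} and, with feedback, by Venkatesan and Anantharam~\cite{va}.

In integrated sensing and communication, the transmitter also uses the feedback to estimate the channel state~\cite{kck}. Labidi et al.\ combined this task with identification~\cite{labidi}. Gholamian, Mross, Ferrara, Jorswieck, and Deppe~\cite{its} then solved the joint identification-transmission-sensing (ITS) problem. Their region is given by $\RT\le I(X;Y)$ and $\RID\le H(Y)$ for the averaged channel, and sensing only restricts the distribution of $X$. Other recent work treats noisy feedback~\cite{noisy}, secrecy of the identity~\cite{secure}, and second-order rates of identification with feedback~\cite{second}.

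In all these works the identities are chosen independently of the channel realization. Yet in a sensing system an identity typically names an alarm or an operating condition, and the environment influences which alarm is raised and which one is asked about. The same environment supplies part of the entropy $H(Y)$, and a hash function gives no guarantee for arguments that are correlated with its key. This leads to our question: \emph{which rates survive when the identities depend on what is being sensed?}

We measure the dependence by a rate $r$. The sent and the queried identity may be any function of the state sequence with at most $2^{nr}$ values, and the code must work for all such functions. Theorem~\ref{thm:state} shows that, for channels of positive capacity, the region is given by
\[
\RT\le I(U;Y),\qquad
\RID\le H(Y)-\max_{V:\,I(V;S)\le r}I(V;Y|U),
\]
under the same distortion constraint on $X$. Here $U$ is an auxiliary input and $V$ is a description of the state. The case $r=0$ is the theorem of~\cite{its}. For $r>0$ new tradeoffs appear. On the binary additive channel the rectangular region of~\cite{its} acquires a curved boundary. On the on-off channel with a fair binary state, perfect sensing allows identification rate one when $r=0$, and only rate zero when $r\ge1$. Theorem~\ref{thm:report} treats a query that is chosen after the message and the state estimate have been published. The identification rate is then $H(Y|U,\hat S)$, so the estimator becomes part of the optimization.

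To our knowledge neither problem has been studied. Correlation between source and state has been considered for joint source-channel coding~\cite{pw}, equality tests without protected shared randomness in~\cite{mns}, and secret common randomness from feedback in~\cite{ac}. Our proofs use several known ideas. The maximum over $V$ is the information bottleneck function~\cite{ww,tpb}, and its value $I(S;Y|U)$ for large $r$ is a leakage term of the kind found in state masking~\cite{ms}. Lemma~\ref{lem:list} extends the strong converse for source coding with a helper~\cite{agk} from i.i.d.\ sequences to the output of a channel code. The codebook acts there as a sampler, as in the bounded-storage model~\cite{vadhan}. The code has the two phases of~\cite{ad2,va,its} and uses concatenated polynomial hashing in the manner of~\cite{vw}. The converses apply the counting argument of~\cite{ad2} conditionally on side information.

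Section~II gives the model and the results, and Section~III the lemmas. Sections~IV and~V prove the two theorems, and Section~VI lists open questions.

\section{System Model and Main Results}

The channel $W_S(y|x,s)$ has finite alphabets $\cX,\cS,\cY$. The states are i.i.d.\ with distribution $P_S$ and are given to neither encoder nor decoder. The averaged channel is $\bar W(y|x)=\sum_sP_S(s)W_S(y|x,s)$, and $C(\bar W)$ is its capacity. Logarithms are binary. We write $\cP(\cX)$ for the set of distributions on $\cX$, $h_2$ for the binary entropy, and $a*b=a(1-b)+b(1-a)$.

\subsection{Feedback}
A feedback strategy $f=(f_1,\dots,f_n)$ produces the inputs $X_t=f_t(Y^{t-1})$. A randomized strategy is a distribution $Q_F$ on such $f$, sampled with private randomness.

\subsection{Sensing}
The transmitter forms $\hat S^n=h(X^n,Y^n)\in\cS^n$, which is judged by a distortion function $d:\cS\times\cS\to[0,\infty)$. For $\bar W(y|x)>0$ put
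\[
P_{S|XY}(s|x,y)=\frac{P_S(s)W_S(y|x,s)}{\bar W(y|x)},\qquad
\tilde d(x,y,\hat s)=\sum_sP_{S|XY}(s|x,y)\,d(s,\hat s),
\]
and put $\tilde d=0$ otherwise. Let $h^\star(x,y)$ minimize $\tilde d(x,y,\cdot)$, and define
\[
d^\star(P)=\sum_{x,y}P(x)\bar W(y|x)\,\tilde d\bigl(x,y,h^\star(x,y)\bigr),\qquad D_{\min}=\min_Pd^\star(P).
\]
For a fixed $f$, the law of $(S^n,Y^n)$ is $\prod_tP_S(s_t)W_S(y_t|f_t(y^{t-1}),s_t)$. Suppose the message and the strategy are drawn independently of the states. Given both of them and $Y^n$, the state $S_t$ then has distribution $P_{S|XY}(\cdot|X_t,Y_t)$. Hence, as in \cite[Lemma~1]{its},
\begin{equation}\label{eq:post}
\E\,d(S_t,\hat S_t)=\E\,\tilde d(X_t,Y_t,\hat S_t)\ge d^\star(P_{X_t}).
\end{equation}

\subsection{Identification, Transmission, and Sensing}
As in~\cite{its}, an $(n,N,M)$ ITS code consists of an estimator $h$ and, for each identity $\alpha\in[N]$ and message $m\in[M]$, a randomized strategy $Q_F(\cdot|\alpha,m)$ and a decoding set $\cD_{\alpha,m}\subseteq\cY^n$. For each $\alpha$ these sets are disjoint, and $\cD_\alpha$ is their union. The message $\sM$ is uniform on $[M]$ and independent of $S^n$.

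\begin{definition}\label{def:state}
A \emph{selection rule of rate $r$} is a map $\sigma=(\sigma_1,\sigma_2):\cS^n\to[N]^2$ that takes at most $2^{nr}$ values and satisfies $\sigma_1(s^n)\ne\sigma_2(s^n)$ for all $s^n$. Under this rule the encoder uses $Q_F(\cdot|\sigma_1(S^n),\sM)$, the channel runs with the states $S^n$, and the receiver queries $\sigma_2(S^n)$. A code has parameters $(\lambda_1,\lambda_2,D)$ \emph{at dependence rate $r$} if, under every rule of rate $r$,
\begin{align}
\Pr\{Y^n\notin\cD_{\sigma_1(S^n),\sM}\}&\le\lambda_1,\label{eq:e1}\\
\Pr\{Y^n\in\cD_{\sigma_2(S^n)}\}&\le\lambda_2,\label{eq:e2}\\
\frac1n\sum_{t=1}^n\E\bigl[d(S_t,\hat S_t)\,\big|\,\sM=m\bigr]&\le D\quad\text{for all }m.\label{eq:e3}
\end{align}
\end{definition}

For $r=0$ the rules are constant, and this is the definition in~\cite{its}. The guarantees extend by averaging to rules drawn at random independently of the states and the message.

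\begin{definition}\label{def:report}
A code has parameters $(\lambda_1,\lambda_2,D)$ \emph{with a public report} if \eqref{eq:e1} and \eqref{eq:e3} hold for constant rules and, for every sent identity $\alpha$ and every map $\beta:[M]\times\cS^n\to[N]\setminus\{\alpha\}$,
\[
\Pr\{Y^n\in\cD_{\beta(\sM,\hat S^n)}\}\le\lambda_2 .
\]
\end{definition}

\begin{definition}
In either model, a pair of nonnegative rates $(\RID,\RT)$ is achievable at distortion $D$ if there are $(n,N_n,M_n)$ codes with parameters $(\lambda_{1,n},\lambda_{2,n},D_n)$ such that $\lambda_{1,n},\lambda_{2,n}\to0$, $\limsup D_n\le D$, and
\[
\liminf\tfrac1n\log\log N_n\ge\RID,\qquad\liminf\tfrac1n\log M_n\ge\RT .
\]
The sets of achievable pairs are denoted by $\mathcal C(D,r)$ and $\mathcal C_{\mathrm{pub}}(D)$, respectively.
\end{definition}

Both sets are closed, by a diagonal argument. For a joint distribution $P_{UX}P_SP_{V|S}W_S$ of $(U,X,S,V,Y)$ define
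\[
B(P_{UX},r)=\max_{P_{V|S}:\ I(V;S)\le r}I(V;Y|U).
\]
By the support lemma~\cite{ck}, $|\cS|+1$ values of $V$ suffice. The quantities $I(U;Y)$ and $B$ depend only on the law of the random vector $P_{X|U}(\cdot|U)$. In Theorem~\ref{thm:state} we therefore let $U$ be any random element of $\cP(\cX)$, with $P_{X|U}(\cdot|u)=u$.

\begin{theorem}\label{thm:state}
Let $C(\bar W)>0$, $D\ge D_{\min}$, and $r\ge0$. Then
\[
\mathcal C(D,r)=\bigcup_{P_{UX}:\ d^\star(P_X)\le D}
\bigl\{(\RID,\RT):\ 0\le\RT\le I(U;Y),\ \ 0\le\RID\le H(Y)-B(P_{UX},r)\bigr\}.
\]
This set is also the closure of the union over finitely valued $U$. The region is unchanged if only rules with constant $\sigma_1$ are allowed, and also if only rules with constant $\sigma_2$ are allowed.
\end{theorem}

\begin{theorem}\label{thm:report}
Let $C(\bar W)>0$ and $D\ge D_{\min}$. Then
\[
\mathcal C_{\mathrm{pub}}(D)=\bigcup
\bigl\{(\RID,\RT):\ 0\le\RT\le I(U;Y),\ \ 0\le\RID\le H(Y|U,\hat S)\bigr\},
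\]
where the union is over all $P_{UX}P_SW_SP_{\hat S|UXY}$ with $\E\,d(S,\hat S)\le D$ and $|\mathcal U|\le|\cX|+2$.
\end{theorem}

Our codes do not use the identity until the last $O(\sqrt n)$ channel uses, so it may arrive after almost all states have occurred.

Under the assumptions of Theorem~\ref{thm:state}, let $C(\RT,D,r)$ be the largest achievable $\RID$ for a given $0\le\RT\le\max\{I(X;Y):d^\star(P_X)\le D\}$. The first corollary says exactly when dependence is harmless.

\begin{corollary}
We have $C(\RT,D,0)-r\le C(\RT,D,r)\le C(\RT,D,0)$. If some $P_{UX}$ satisfies
\[
d^\star(P_X)\le D,\quad I(U;Y)\ge\RT,\quad H(Y)=C(\RT,D,0),\quad I(S;Y|U)=0,
\]
then the upper bound is attained for all $r$. Otherwise it is strict for every $r>0$.
\end{corollary}
\begin{proof}
Data processing gives $B\le\min\{r,I(S;Y|U)\}$. If $H(S)>0$, an erased copy of $S$ as $V$ gives $B\ge\min\{1,r/H(S)\}\,I(S;Y|U)$. So for $r>0$ we have $B=0$ exactly when $I(S;Y|U)=0$. Now apply Theorem~\ref{thm:state}.
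\end{proof}

\begin{corollary}\label{cor:bsc}
Let $Y=X\oplus S$ with $S\sim\mathrm{Bern}(p)$, $0<p<1/2$, and Hamming distortion. For $D\ge0$ and $0\le\RT\le1-h_2(p)$,
\[
C(\RT,D,r)=\RT+h_2(q*p_r),
\]
where $q,p_r\in[0,1/2]$ satisfy $h_2(q*p)=1-\RT$ and $h_2(p_r)=\max\{h_2(p)-r,0\}$.
\end{corollary}
\begin{proof}
Here $d^\star\equiv0$, and in general $H(Y)-I(V;Y|U)=I(U;Y)+H(Y|U,V)$. By Mrs.\ Gerber's lemma~\cite{wz}, $F_\gamma(z)=h_2(\gamma*h_2^{-1}(z))$ is convex and nondecreasing on $[0,1]$. It is strictly increasing for $\gamma<1/2$.

For the lower bound, let $U(1)$ be uniform on $\{q,1-q\}$. Then $I(U;Y)=\RT$, and every admissible $V$ has $H(Y|U,V)\ge F_q(H(S|V))\ge h_2(q*p_r)$.

For the upper bound, take $V$ with $P_{S|V}(1|V)\in\{p_r,1-p_r\}$, and write $p=p_r*\gamma$ with $\gamma<1/2$. For any $U$ put $z=H(Y|U,V)=\E\,h_2(U(1)*p_r)$. Jensen's inequality gives $H(Y|U)\ge F_\gamma(z)$. Hence
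\[
\RT\le1-F_\gamma(z),\qquad \RID\le1-F_\gamma(z)+z .
\]
The first inequality forces $z\le h_2(q*p_r)$. The function $z-F_\gamma(z)$ is concave, nonpositive, and zero at $z=1$, so it is nondecreasing. Inserting $z=h_2(q*p_r)$ in the second inequality finishes the proof.
\end{proof}

\begin{remark}
At $r=0$ the value in Corollary~\ref{cor:bsc} is $1$ for every $\RT$. At $\RT=1-h_2(p)$ it is $1-\min\{r,h_2(p)\}$. A binary symmetric channel whose noise is independent of the state has the same $\bar W$ but $B=0$. So $\bar W$ does not determine the region, even when the distortion constraint is inactive.
\end{remark}

\begin{remark}\label{rem:onoff}
Let $Y=XS$ with binary $X$, $S\sim\mathrm{Bern}(1/2)$, and Hamming distortion, so that $d^\star(P)=P(0)/2$. At $\RT=0$ a constant $U$ is optimal, since $I(U;Y)+H(Y|U,V)\le H(Y|V)$. Theorem~\ref{thm:state} gives
\[
C(0,D,0)=1,\qquad C(0,0,r)=\max\{1-r,0\},\qquad
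C(0,D,r)=\tfrac12h_2\bigl(\min\{2D,\tfrac12\}\bigr)\ \text{ for }r\ge1 .
\]
Sensing and identification thus favor the same input at $r=0$ and conflict at $r\ge1$.

This channel also shows why the code of~\cite{its} must be changed. With the input $X\equiv1$, its tag is a function of $(\alpha,S^n)$ with $J=2^{o(n)}$ values. For each state sequence, two among $J+1$ fixed identities share a tag. A rule with at most $(J+1)^2$ values therefore makes false identification almost certain.
\end{remark}

\begin{remark}
Consider Theorem~\ref{thm:report} for the channel of Corollary~\ref{cor:bsc} at $\RT=1-h_2(p)$. Then $X$ must be a function of $U$, so the largest identification rate is $\max H(S|U,\hat S)=h_2(\min\{D,p\})$. The estimator $h^\star$ has zero distortion and hence permits only $\RID=0$.
\end{remark}

\section{Auxiliary Lemmas}

For $u\in\cP(\cX)$ and $\pi\in\cP(\cS)$ let $\psi(u,\pi)$ be the entropy of $\sum_{x,s}u(x)\pi(s)W_S(\cdot|x,s)$. Write $\nu$ for the law of $U$, $\bar\nu=P_X$ for its mean, and $I(\nu)=I(U;Y)$. Write $\mu$ for the law of $P_{S|V}(\cdot|V)$. Then
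\[
H(Y|U,V)=\Psi(\nu,\mu):=\iint\psi\,d\nu\,d\mu .
\]
Let $\mathcal M_r$ be the set of laws $\mu$ on $\cP(\cS)$ with mean $P_S$ and $\int H(\pi)\,d\mu\ge H(S)-r$. With $G_r(\nu)=\min_{\mu\in\mathcal M_r}\Psi(\nu,\mu)$ we have
\begin{equation}\label{eq:G}
H(Y)-B(P_{UX},r)=I(\nu)+G_r(\nu).
\end{equation}
The spaces of laws $\nu$ and $\mu$ are compact and metrizable in the weak topology.

\begin{lemma}\label{lem:cont}
(a) The functions $I(\nu)$, $d^\star(\bar\nu)$, $\Psi$, and $G_r$ are continuous. Every $\nu$ is a limit of finitely supported laws with the same mean.

(b) For all $\nu$, $r$, and $\varepsilon>0$ there is $\delta>0$ such that $\Psi(\nu,\mu)\ge G_r(\nu)-\varepsilon$ whenever the mean of $\mu$ is within $\delta$ of $P_S$ and $\int H(\pi)\,d\mu\ge H(S)-r-\delta$.
\end{lemma}
\begin{proof}
Continuity holds because $\psi$ is continuous on a compact set and $\mathcal M_r$ is compact. To approximate $\nu$, cut $\cP(\cX)$ into small cells and move the mass of each cell to its conditional mean. If (b) failed, a limit point of counterexamples with $\delta\to0$ would lie in $\mathcal M_r$ and have $\Psi\le G_r(\nu)-\varepsilon$.
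\end{proof}

We need a transmission code whose coordinates are nearly pairwise independent.

\begin{lemma}\label{lem:code}
Let $U$ be finitely valued. Assume either $0\le\RT<\rho<I(U;Y)$, or that $U$ is constant and $\RT=\rho=0$. Put $M=\lceil2^{n\RT}\rceil$ and $L=\lceil2^{n(\rho-\RT)}\rceil$. For large $n$ there are words $u^n(m,\ell)$ and a decoder $g:\cY^n\to[M]\times[L]$ with the following properties for every $m\in[M]$, when $\ell$ is uniform on $[L]$.
\begin{itemize}
\item[(i)] If the inputs of $\bar W$ are drawn independently from $P_{X|U}(\cdot|u_t(m,\ell))$, then $\Pr\{g(Y^n)\ne(m,\ell)\}\le\epsilon_n$, where $\epsilon_n\to0$.
\item[(ii)] For $t\ne t'$, the law of $(u_t(m,\ell),u_{t'}(m,\ell))$ is within $1/n$ of $P_U\times P_U$ in every entry.
\end{itemize}
\end{lemma}
\begin{proof}
The constant case is trivial. Otherwise draw $2M\cdot L$ words independently from $P_U^n$. The expected average decoding error vanishes because $\rho<I(U;Y)$. By Hoeffding's inequality, (ii) fails for some $m\in[2M]$ with probability at most $4Mn^2|\mathcal U|^2e^{-2L/n^2}\to0$. Fix a codebook with (ii) and vanishing average error, and keep the better half of the values $m$.
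\end{proof}

The next lemma is the main step. It shows that no description of the states of rate $r$ can confine the output of this code to a short list.

\begin{lemma}\label{lem:list}
Use the code of Lemma~\ref{lem:code} with an index $\mathsf J$ uniform on $[M]\times[L]$. Let $T$ be a random variable with at most $2^{nr_n}$ values, where $r_n\to r$. Assume that $(T,S^n)$ is independent of $(\mathsf J,X^n)$ and that, given all four, $Y^n$ has law $\prod_tW_S(\cdot|X_t,S_t)$. Let $R<\rho+G_r(\nu)$, and for each value $\tau$ of $T$ let $A_\tau\subseteq\cY^n$ satisfy $|A_\tau|\le2^{nR}$. Then $\Pr\{Y^n\in A_T\}\to0$, uniformly in $T$ and the sets $A_\tau$.
\end{lemma}
\begin{proof}
We write $o_P(1)$ for terms that vanish in probability, uniformly in $T$. By Chebyshev's inequality, an average of $n$ martingale differences with uniformly bounded variances is such a term. On a finite alphabet, $\sum_aP(a)\log^2P(a)$ is bounded uniformly in $P$, so this applies to centered log-probabilities.

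\emph{Step 1: the posteriors of the states are almost admissible.}
Let $\pi_t=\Pr\{S_t=\cdot\,|\,T,S^{t-1}\}$. The martingale differences $\mathbf 1\{S_t=s\}-\pi_t(s)$ and the law of large numbers for $S^n$ give
\[
\frac1n\sum_t\pi_t=P_S+o_P(1).
\]
Next, $\prod_t\pi_t(S_t)=P_{S^n|T}(S^n|T)\le P_S^n(S^n)/P_T(T)$. Also $P_T(T)\ge2^{-nr_n-\sqrt n}$ outside an event of probability at most $2^{-\sqrt n}$. Therefore
\[
\frac1n\sum_tH(\pi_t)=-\frac1n\sum_t\log\pi_t(S_t)+o_P(1)\ge H(S)-r-o_P(1).
\]
Lemma~\ref{lem:cont}(b), applied to the empirical law of $\pi_1,\dots,\pi_n$, yields
\begin{equation}\label{eq:s1}
\frac1n\sum_t\int\psi(u,\pi_t)\,\nu(du)\ge G_r(\nu)-o_P(1).
\end{equation}

\emph{Step 2: the codeword samples the posteriors fairly.}
Put $U_t=u_t(\mathsf J)$ and $\xi_t=\psi(U_t,\pi_t)-\int\psi(u,\pi_t)\nu(du)$, so that $|\xi_t|\le\log|\cY|$. Given $(T,S^n)$, the $\pi_t$ are constants and $\mathsf J$ is still uniform. Lemma~\ref{lem:code}(ii) thus gives $|\E\,\xi_t\xi_{t'}|\le|\mathcal U|^2(\log|\cY|)^2/n$ for $t\ne t'$. Hence
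\begin{equation}\label{eq:s2}
\frac1n\sum_t\xi_t=o_P(1).
\end{equation}

\emph{Step 3: the output accumulates entropy.}
Let $\mathcal G_t$ be generated by $(T,\mathsf J,S^t,Y^t)$, and let $w_t$ be the law of $Y_t$ given $\mathcal G_{t-1}$. The joint law of $(T,S^n,\mathsf J,Y^n)$ is
\[
P_{TS^n}(\tau,s^n)\,\frac1{ML}\prod_t\sum_xP_{X|U}(x|u_t(j))\,W_S(y_t|x,s_t).
\]
So $S_t$ has law $\pi_t$ given $\mathcal G_{t-1}$, and $H(w_t)=\psi(U_t,\pi_t)$. The variables $-\log w_t(Y_t)-H(w_t)$ are martingale differences. Fix $\Gamma$ with $R-\rho<\Gamma<G_r(\nu)$. By \eqref{eq:s1} and \eqref{eq:s2}, the event
\[
\Omega=\Bigl\{\prod_tw_t(Y_t)\le2^{-n\Gamma}\Bigr\}
\]
has probability tending to one.

\emph{Step 4: counting.}
For fixed $y^n$, the process $\prod_{i\le t}\mathbf 1\{Y_i=y_i\}/w_i(y_i)$, with $0/0=0$, is a nonnegative $(\mathcal G_t)$-supermartingale starting at $1$. Markov's inequality gives $\Pr\{Y^n=y^n,\ \Omega\,|\,T,\mathsf J\}\le2^{-n\Gamma}$. Since $\mathsf J$ is uniform and independent of $T$,
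\[
\Pr\{Y^n\in A_T,\ g(Y^n)=\mathsf J,\ \Omega\}
\le\E\sum_{y^n\in A_T}\mathbf 1\{g(y^n)=\mathsf J\}\,2^{-n\Gamma}
\le\frac{2^{n(R-\Gamma)}}{ML}\le2^{n(R-\rho-\Gamma)}.
\]
Adding $\epsilon_n$ and $\Pr(\Omega^c)$ proves the lemma.
\end{proof}

Both converses rest on the following counting lemma.

\begin{lemma}\label{lem:count}
Fix $c,\delta>0$ and $H_0\ge0$, and put $\theta=\delta/(H_0+\delta)$. Let $|\cT|\le2^{cn}$, and let $\cA$ be a set of identities with $\log\log|\cA|\ge n(H_0+2\delta)$. For each $\alpha\in\cA$ let $P_\alpha$ be a law of $(T,Y^n)$ on $\cT\times\cY^n$ under which $H(Y^n|T)\le nH_0$ and $P_\alpha\{Y^n\in\cD_\alpha\}\ge1-\lambda_1$. For large $n$ the following hold.
\begin{itemize}
\item[(a)] There are $\alpha\in\cA$ and $\beta:\cT\to\cA\setminus\{\alpha\}$ with $P_\alpha\{Y^n\in\cD_{\beta(T)}\}\ge\theta-\lambda_1$.
\item[(b)] If $T$ has the same law $P_T$ under all $P_\alpha$, there are $\alpha'\in\cA$ and $\beta:\cT\to\cA\setminus\{\alpha'\}$ with
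$\sum_\tau P_T(\tau)P_{\beta(\tau)}(\cD_{\alpha'}|\tau)\ge\theta-\lambda_1-o(1)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $E_{\alpha,\tau}=\{y^n\in\cD_\alpha:P_\alpha(y^n|\tau)\ge2^{-n(H_0+\delta)}\}$, taken to be empty if $P_\alpha(\tau)=0$. Markov's inequality for $-\log P_\alpha(Y^n|T)$ gives
\begin{equation}\label{eq:trim}
P_\alpha\{Y^n\in E_{\alpha,T}\}\ge\theta-\lambda_1 .
\end{equation}
Each $E_{\alpha,\tau}$ has at most $2^{n(H_0+\delta)}$ elements. There are at most $Z=(|\cY|^n+1)^{2^{n(H_0+\delta)}}$ such subsets of $\cY^n$.

For each $\tau$, group the identities according to the set $E_{\alpha,\tau}$, and let $\beta_\tau$ permute each group cyclically. Then $\beta_\tau$ has at most $Z$ fixed points. Let $\cA'$ consist of the identities fixed by no $\beta_\tau$. We have $|\cA\setminus\cA'|\le|\cT|Z=o(|\cA|)$.

For (a), take any $\alpha\in\cA'$ and $\beta(\tau)=\beta_\tau(\alpha)$. Then $E_{\alpha,\tau}=E_{\beta(\tau),\tau}\subseteq\cD_{\beta(\tau)}$, and \eqref{eq:trim} applies.

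For (b), note that $E_{\beta_\tau(\alpha'),\tau}\subseteq\cD_{\alpha'}$ and that each $\beta_\tau$ is a permutation. Thus
\[
\frac1{|\cA|}\sum_{\alpha'\in\cA}\sum_\tau P_T(\tau)P_{\beta_\tau(\alpha')}(\cD_{\alpha'}|\tau)
\ge\frac1{|\cA|}\sum_{\alpha\in\cA}P_\alpha\{Y^n\in E_{\alpha,T}\}\ge\theta-\lambda_1 .
\]
The terms with $\alpha'\notin\cA'$ contribute $o(1)$, so some $\alpha'\in\cA'$ works with $\beta(\tau)=\beta_\tau(\alpha')$.
\end{proof}

Finally, rejection sampling (cf.~\cite{hjmr}) turns a test channel into a map with few values.

\begin{lemma}\label{lem:sim}
Let $V$ be finitely valued with $I(V;S)<r$. There is a random map $\Phi:\cS^n\to\mathcal V^n$, independent of $S^n$, such that every realization takes at most $2^{nr}$ values and the law of $(S^n,\Phi(S^n))$ is within $o(1)$ of $P_{SV}^n$ in total variation.
\end{lemma}
\begin{proof}
Fix $I(V;S)<r'<r$ and let $\imath(s^n,v^n)=\log\bigl(P_{V|S}^n(v^n|s^n)/P_V^n(v^n)\bigr)$. For $1\le i\le\lfloor2^{nr}\rfloor$ draw independently $v^n(i)\sim P_V^n$ and $\eta_i$ uniform on $[0,1]$. Let $\Phi(s^n)$ be the first $v^n(i)$ with $\eta_i\le2^{\imath(s^n,v^n(i))-nr'}\le1$, or $v^n(1)$ if there is none.

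Put $a(s^n)=P^n_{V|S}(\imath\le nr'\,|\,s^n)$. Each index is accepted with probability $2^{-nr'}a(s^n)$. An accepted word has law $P_{V|S}^n(\cdot|s^n)$ conditioned on $\imath\le nr'$. The total variation distance is therefore at most
\[
\E\bigl[1-a(S^n)+\exp\bigl(-\lfloor2^{nr}\rfloor2^{-nr'}a(S^n)\bigr)\bigr].
\]
This vanishes, since $a(S^n)\to1$ in probability by the law of large numbers.
\end{proof}

\section{Proof of Theorem~\ref{thm:state}}

\subsection{Code Construction}\label{sec:code}
By \eqref{eq:G}, Lemma~\ref{lem:cont}(a), and closedness of $\mathcal C(D,r)$, it suffices to treat finitely supported $\nu$ with $d^\star(\bar\nu)\le D$ and the following rates.

If $I(\nu)>0$, let $\RT<I(\nu)$ and $\RID<I(\nu)+G_r(\nu)$, and choose $\rho\in(\RT,I(\nu))$ with $\RID<\rho+G_r(\nu)$. If $I(\nu)=0$, replace $U$ by the constant $\bar\nu$, which does not decrease $G_r$. Then let $\RT=\rho=0$, and let $\RID<G_r(\nu)$ or $\RID=0$. In both cases take the code of Lemma~\ref{lem:code}.

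Let $k=\lceil n\log|\cY|\rceil$ and regard $\cY^n$ as a subset of the field $\mathbb F$ with $2^k$ elements. The identities $\alpha$ label the polynomials $\varphi_\alpha$ over $\mathbb F$ of degree less than $\lceil2^{n\RID}\rceil$. For $\alpha\ne\alpha'$, the set
\[
A(\alpha,\alpha')=\{y^n:\varphi_\alpha(y^n)=\varphi_{\alpha'}(y^n)\}
\]
has fewer than $2^{n\RID}$ elements. In particular it is empty if $\RID=0$.

Let $\mathbb F'$ be the field with $2^{\lceil2\log n\rceil}$ elements. For $z\in\mathbb F$ with binary coordinates $z_0,\dots,z_{k-1}$ and $\kappa\in\mathbb F'$, put $z[\kappa]=\sum_iz_i\kappa^i\in\mathbb F'$. If $z\ne z'$, then $z[\kappa]=z'[\kappa]$ for fewer than $k$ values of $\kappa$. Since $C(\bar W)>0$, there is a transmission code for $\bar W$ with message set $\mathbb F'$, length $t_0=\lceil\sqrt n\rceil$, and average error $\epsilon_n'\to0$. The total blocklength is $n'=n+3t_0$.

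\paragraph{Phase I}
The encoder draws $\ell$ uniformly and sends independent inputs $X_t\sim P_{X|U}(\cdot|u_t(m,\ell))$ for $t\le n$. This phase does not involve $\alpha$.

\paragraph{Phase II}
The encoder now knows $Y^n$. It draws fresh independent uniform $\kappa,\omega\in\mathbb F'$ and computes
\[
\zeta=\omega+\varphi_\alpha(Y^n)[\kappa].
\]
It sends $\kappa$, $\omega$, and $\zeta$ by three separate uses of the short code.

\paragraph{Decoding}
The receiver decodes $\hat\kappa,\hat\omega,\hat\zeta$. The output belongs to $\cD_{\alpha,m}$ if
\[
g(y^n)\in\{m\}\times[L]\qquad\text{and}\qquad\hat\zeta=\hat\omega+\varphi_\alpha(y^n)[\hat\kappa].
\]
These sets are disjoint in $m$.

\subsection{Achievability}
Fix any rule $\sigma$ of rate $r$ for blocklength $n'$, and put $T=\sigma(S^{n'})$. All bounds below are uniform in $\sigma$.

\paragraph{Error probability of the first kind}
The Phase~I inputs are independent of the states, so $g$ errs with probability at most $\epsilon_n$. Each of $\kappa,\omega,\zeta$, taken alone, is uniform and independent of $S^{n'}$. For $\zeta$ this is due to the pad $\omega$, and it holds although $\alpha$ depends on the states. Each of the three symbols is therefore decoded wrongly with probability $\epsilon_n'$. Hence $\lambda_1\le\epsilon_n+3\epsilon_n'$.

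\paragraph{Error probability of the second kind}
Write $T=(\alpha,\alpha')$. If Phase~II is decoded correctly, acceptance of $\alpha'$ requires $\varphi_\alpha(Y^n)[\kappa]=\varphi_{\alpha'}(Y^n)[\kappa]$. Since $\kappa$ is independent of $(T,Y^n)$, the error probability is at most
\begin{equation}\label{eq:l2}
3\epsilon_n'+\frac k{n^2}+\Pr\{Y^n\in A(T)\}.
\end{equation}
The last term is zero if $\RID=0$. Otherwise it vanishes by Lemma~\ref{lem:list} with $r_n=rn'/n$.

\paragraph{Sensing distortion}
Use $\hat S_t=h^\star(X_t,Y_t)$. For every $m$ and $t\le n$, the input $X_t$ is independent of $S_t$, and its law is $\bar\nu+O(1/n)$ by Lemma~\ref{lem:code}(ii). The distortion is thus at most $d^\star(\bar\nu)+O(1/n)+O(t_0/n)$.

\paragraph{Rates}
We have $\log N\ge2^{n\RID}$, $M\ge2^{n\RT}$, and $n'/n\to1$. This proves achievability.

\subsection{Converse Proof}\label{sec:conv}
Take a sequence of codes achieving $(\RID,\RT)$. We use \eqref{eq:e1} and \eqref{eq:e3} only for constant rules.

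\paragraph{Bounds for one identity}
Suppose that a fixed $\alpha$ is sent. Put $U_t=(\sM,Y^{t-1})$. With an independent $K$ uniform on $[n]$, put $U=(K,U_K)$ and $(X,S,Y)=(X_K,S_K,Y_K)$. Then $(U,X)$ is independent of $S$. Let $\nu_{n,\alpha}$ be the law of $P_{X|U}(\cdot|U)$. Fano's inequality gives
\[
(1-\lambda_{1,n})\log M_n-1\le I(\sM;Y^n)\le\sum_tI(U_t;Y_t)\le nI(\nu_{n,\alpha}).
\]
In particular $\log M_n=O(n)$. Together with \eqref{eq:post}, we obtain, uniformly in $\alpha$,
\begin{equation}\label{eq:fano}
\tfrac1n\log M_n\le I(\nu_{n,\alpha})+o(1),\qquad d^\star(\bar\nu_{n,\alpha})\le D_n .
\end{equation}
Now generate $V^n$ from $S^n$ through any memoryless test channel $P_{V|S}$ with finite output, and let $\mu$ be the associated law. The pair $(S_t,V_t)$ is independent of $(U_t,X_t)$. Consequently
\begin{equation}\label{eq:ent}
H(Y^n|V^n)\le\log M_n+\sum_tH(Y_t|U_t,V_t)\le n\bigl(I(\nu_{n,\alpha})+\Psi(\nu_{n,\alpha},\mu)+o(1)\bigr).
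\end{equation}

\paragraph{One auxiliary law for many identities}
There is a law $\nu^\star$ such that every neighborhood $O$ of it satisfies
\begin{equation}\label{eq:dense}
\limsup_{n\to\infty}\frac1{N_n}\bigl|\{\alpha:\nu_{n,\alpha}\in O\}\bigr|>0 .
\end{equation}
Otherwise compactness would give a finite cover of all laws by sets that each hold a vanishing fraction of the identities. By \eqref{eq:fano} and continuity, $I(\nu^\star)\ge\RT$ and $d^\star(\bar\nu^\star)\le D$. It remains to show $\RID\le R^\star:=I(\nu^\star)+G_r(\nu^\star)$.

\paragraph{A rule that breaks the code}
Suppose $\RID>R^\star+3\delta$ for some $\delta>0$. If $r=0$, let $V$ be constant. If $r>0$, take a finitely valued $V$ attaining $G_r(\nu^\star)$ and erase it with a small positive probability, so that $I(V;S)<r$. For a sufficiently small erasure probability, the open set
\[
O=\{\nu:I(\nu)+\Psi(\nu,\mu)<R^\star+\delta/2\}
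\]
contains $\nu^\star$. The same is true when $r=0$.

Let $\cA=\{\alpha:\nu_{n,\alpha}\in O\}$ and $H_0=R^\star+\delta$. By \eqref{eq:dense}, $\log\log|\cA|\ge n(H_0+2\delta)$ for infinitely many $n$. By \eqref{eq:ent}, $H(Y^n|V^n)\le nH_0$ for all $\alpha\in\cA$ and large $n$. The law of $V^n$ does not depend on $\alpha$. So both parts of Lemma~\ref{lem:count} apply with $T=V^n$.

Part (a) gives a pair $(\alpha,\beta(V^n))$, and part (b) a pair $(\beta(V^n),\alpha')$. For either pair, sending the first entry makes the receiver accept the second with probability at least $\theta-o(1)$. In both experiments the acceptance probability is the expectation of a $[0,1]$-valued function of $(S^n,V^n)$. It therefore changes by $o(1)$ when $V^n$ is replaced by $\Phi(S^n)$ from Lemma~\ref{lem:sim}, or by a constant map if $r=0$. For some realization $\phi$ of $\Phi$ in each case, the rules
\[
s^n\mapsto\bigl(\alpha,\beta(\phi(s^n))\bigr)\qquad\text{and}\qquad s^n\mapsto\bigl(\beta(\phi(s^n)),\alpha'\bigr)
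\]
have rate $r$ and second-kind error at least $\theta-o(1)$. Either one contradicts $\lambda_{2,n}\to0$.

This proves the converse, also for each of the two restricted classes of rules. The statement on finitely valued $U$ follows from Lemma~\ref{lem:cont}(a) and closedness of the region.\hfill$\square$

\section{Proof of Theorem~\ref{thm:report}}

\subsection{Code Construction}
Fix a joint law as in the theorem. If $I(U;Y)>0$, take $\RT<\rho<I(U;Y)$. Otherwise take $\RT=\rho=0$ and make $U$ constant, keeping the law of $(X,S,Y,\hat S)$. This preserves the required factorization and does not decrease $H(Y|U,\hat S)$. Let $\RID<H(Y|U,\hat S)$ or $\RID=0$. We use the encoder and decoder of Section~\ref{sec:code} and change only the estimator.

Call $(u^n,x^n,y^n)$ typical if its joint type is within $n^{-1/4}$ of $P_{UXY}$ in every entry. Apply the conditional type covering lemma~\cite{ck} to each of the polynomially many typical types. For every $u^n$ this gives a set $\mathcal K(u^n)\subseteq\cS^n$ with
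\[
|\mathcal K(u^n)|\le2^{n(I(X,Y;\hat S|U)+o(1))}
\]
such that each typical $(u^n,x^n,y^n)$ has a word $\hat s^n\in\mathcal K(u^n)$ for which the joint type of all four sequences is within $o(1)$ of $P_{UXY\hat S}$.

The estimator computes $\hat u^n=u^n(g(y^n))$. If $(\hat u^n,x^n,y^n)$ is typical, it outputs such a word. Otherwise, and throughout Phase~II, it outputs a fixed symbol.

\subsection{Achievability}
The rates and the first-kind error are as before. Let $\Omega'$ be the event that $g$ is correct and that the codeword, the input, and the output form a typical triple. By Lemma~\ref{lem:code} and Chebyshev's inequality, $\Pr\{\Omega'|\sM=m\}\to1$ uniformly in $m$. By \eqref{eq:post}, the distortion tends to $\E\,\tilde d(X,Y,\hat S)=\E\,d(S,\hat S)\le D$, uniformly in $(\alpha,m)$.

For the second-kind error, $T=(\alpha,\beta(\sM,\hat S^{n'}))$ is determined by the message and Phase~I. So $\kappa$ is independent of $(T,Y^n)$, and \eqref{eq:l2} still holds. Its last term is zero if $\RID=0$.

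Otherwise fix $(m,\ell)$ and count the pairs $(x^n,y^n)$ in the event $\Omega'\cap\{Y^n\in A(T)\}$. There are at most $|\mathcal K(u^n(m,\ell))|$ choices of $\hat s^n$. Each fixes $T$ and leaves at most $2^{n\RID}$ choices of $y^n$. The constraint on the joint type then leaves at most $2^{n(H(X|U,Y,\hat S)+o(1))}$ choices of $x^n$. Each typical pair has conditional probability at most $2^{-n(H(X,Y|U)-o(1))}$. Since
\[
I(X,Y;\hat S|U)+H(X|U,Y,\hat S)-H(X,Y|U)=-H(Y|U,\hat S),
\]
the event has probability at most $2^{n(\RID-H(Y|U,\hat S)+o(1))}$. This vanishes uniformly in $\alpha$ and $\beta$.

\subsection{Converse Proof}
For each sent identity $\alpha$ define $(U,X,S,Y)$ as in Section~\ref{sec:conv}, and put $\hat S=\hat S_K$. Given $(\sM,X^n,Y^n)$, the state $S_t$ has law $P_{S|XY}(\cdot|X_t,Y_t)$. Hence $\hat S-(U,X,Y)-S$ is a Markov chain, and the joint law has the form in the theorem. By \eqref{eq:fano} and \eqref{eq:e3}, it satisfies $I(U;Y)\ge\RT-o(1)$ and $\E\,d(S,\hat S)\le D_n$. Moreover,
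\[
H(Y^n|\sM,\hat S^n)\le\sum_tH(Y_t|U_t,\hat S_t)=nH(Y|U,\hat S).
\]
Let $H_n$ be the maximum of $H(Y|U,\hat S)$ over $\alpha$. Suppose $\limsup H_n<\RID$, and choose $H_0$ and $\delta>0$ with $\limsup H_n<H_0<\RID-2\delta$. Lemma~\ref{lem:count}(a) with $\cA=[N_n]$ and $T=(\sM,\hat S^n)$ gives $\lambda_{2,n}\ge\theta-\lambda_{1,n}$ for large $n$, a contradiction. So $\limsup H_n\ge\RID$.

For each $n$ take a maximizing identity. The support lemma~\cite{ck} reduces $U$ to $|\cX|+2$ values while preserving $P_X$, $H(Y|U)$, $H(Y|U,\hat S)$, and $\E\,d(S,\hat S)$. The resulting laws lie in a compact set. A limit point along a subsequence attaining $\limsup H_n$ satisfies $I(U;Y)\ge\RT$, $H(Y|U,\hat S)\ge\RID$, and $\E\,d(S,\hat S)\le D$.\hfill$\square$

\section{Conclusion and Future Work}

For finite memoryless channels of positive capacity with i.i.d.\ states and noiseless feedback, we determined the randomized ITS capacity-distortion region in two settings where the identities react to the environment. If they depend on the states at rate $r$, the identification rate loses the bottleneck term $B(P_{UX},r)$. If the query depends on the message and the published estimate, the identification rate is $H(Y|U,\hat S)$.

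We have not proved a finite cardinality bound for $U$ in Theorem~\ref{thm:state}. We also leave open the regions in which the transmission message itself depends on the state, or in which the query sees the estimate but not the message.

\end{document}
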